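# A SHORT PROOF OF THE ORACLE PROPERTY IN LINEAR MODELS WITH CATEGORIAL EFFECT MODIFIERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gertheiss and Tutz (2012) showed that an adaptive $L_1$ penalty on coefficients and their differences finds the true structure of a linear model with a categorial effect modifier, and gives asymptotically normal estimates. In this result the number of parameters is fixed, the usual regularity conditions for least squares hold, and the tuning parameter satisfies $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. We prove it by comparing values of the penalized criterion twice. No limit theorem for minimizers, no optimality conditions, and no ordering of categories are needed. Under the same conditions the argument covers any fixed set of penalized linear combinations, and so also ordinal and multiple effect modifiers. For selection consistency, $\lambda_n/\sqrt n\to0$ can be relaxed to $\lambda_n/n\to0$.

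*Key words and phrases:* Adaptive lasso, exact penalty, fused lasso, oracle property, varying-coefficient models.

## 1. Introduction

In a varying-coefficient model (Hastie and Tibshirani (1993)) the effect of each predictor may depend on a further variable $u$. If $u$ is a factor with $k$ levels, the model on level $u=r$ is

$$y=\beta_{0r}+x_1\beta_{1r}+\cdots+x_p\beta_{pr}+\epsilon,$$

with errors of mean zero and variance $\sigma^2$. Model selection then means deciding which of the $\beta_{jr}$ vanish and which of them coincide. Gertheiss and Tutz (2012) penalize both the coefficients and their differences, with adaptive weights as in Zou (2006). Their main theorem (Proposition 2 of that paper) is the oracle property: for fixed $p$ and $k$, a regular design, and suitable tuning, all these decisions are correct with probability tending to one, and the estimate is asymptotically normal.

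The differences are what makes this hard to prove. For the ordinary adaptive Lasso each penalized quantity is a coordinate. Once a rate of convergence is known, a false positive is excluded by differentiating with respect to that coordinate; see Zou (2006), or the short proofs in Amann and Schneider (2018). Here, with $k=3$, one predictor already contributes six penalty terms in three unknowns, and a partial derivative may contain several large weights with opposite signs. The original proof, which builds on Bondell and Reich (2009) and Gertheiss and Tutz (2010), therefore has two stages. It first finds the limit of the rescaled criterion, which is infinite outside the true model, and passes to the minimizers. It then picks the largest false positive, reparameterizes and sorts the levels so that the signs agree, and obtains a contradiction from a derivative.

Related results are available in wider settings. She (2010) studied weighted penalties with a general sparsity pattern matrix, while Oelker, Gertheiss, and Tutz (2014) and Viallon et al. (2016) treated fusion penalties in generalized linear models. Hejný et al. (2024) analyzed pattern recovery through convergence of subdifferentials. The closest general result is that of Lee, Sun, and Taylor (2015). They also work with a model subspace and split the penalty into an active and an inactive part. They show that the estimate lies in the subspace by solving a restricted problem and constructing a dual certificate under an irrepresentability condition.

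The proof given here uses only the fact that a minimizer cannot be improved. Take any coefficient vector outside the true model, and regress its fitted values on the true model. With probability tending to one, this lowers the criterion for all such vectors at once, so the estimate lies in the true model. There it can be compared directly with the least squares fit of the true model. Thus false positives are excluded before anything is known about convergence of the estimate, and the pattern of the penalized differences plays no role.

The ingredients are not new. The first comparison is an exact penalty argument (see Clarke (1983, Proposition 2.4.3)), and is akin to Lemma 1 of Fan and Li (2001), where coordinates are set to zero within an $n^{-1/2}$-neighborhood of the truth. The projection we use appears, transposed, in the irrepresentability condition of Lee, Sun, and Taylor (2015). The second comparison is the familiar basic inequality for penalized least squares. Our contribution is to combine them so that neither localization nor dual variables are required. None of the cited results is used in the proof.

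Section 2 sets up the estimator and the assumptions, and Section 3 states the results. Several effect modifiers are considered in Section 4, and Section 5 discusses the scope of the argument. The Appendix contains the complete proofs.

## 2. Penalized Estimation

Write the data as $y=Z\beta^*+\epsilon$, where $\beta^*$ is the true coefficient vector and row $i$ of $Z$ is $((1,x_i^T)I(u_i=1),\ldots,(1,x_i^T)I(u_i=k))$. The estimate $\hat\beta$ minimizes

$$Q(\beta)=\|y-Z\beta\|^2+\lambda_nJ(\beta).\tag{2.1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm, and $\hat\beta^{(LS)}$ is the ordinary least squares estimate.

### 2.1. Nominal and ordinal effect modifiers

For nominal $u$, the penalized quantities are the coefficients $\beta_{jr}$ with $j\ge1$, and the differences $\beta_{jr}-\beta_{js}$ with $j\ge0$ and $r>s$. For ordinal $u$, only the differences with $s=r-1$ are kept. In both cases we collect these quantities in a vector $\theta=A\beta$, where $A$ is a fixed matrix with rows $a_\ell^T$. The adaptive penalty of Gertheiss and Tutz (2012, (3.1) and (3.2)) is

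$$J(\beta)=\sum_\ell w_\ell|a_\ell^T\beta|,\qquad w_\ell=\frac{\phi_\ell(n)}{|a_\ell^T\hat\beta^{(LS)}|},\qquad \phi_\ell(n)\to q_\ell\in(0,\infty).\tag{2.2}$$

If a denominator is zero we set $w_\ell=\infty$, with $\infty\cdot0=0$, so that the term acts as a constraint. The minimizer of (2.1) exists and is unique when $Z$ has full column rank and the weights are positive.

From now on, $A$ may be any fixed matrix and $Z$ any design matrix with a fixed number of columns.

### 2.2. The true model and regularity conditions

Let $\theta^*=A\beta^*$ and $\hat\theta=A\hat\beta$, with supports

$$\mathcal C=\{\ell:\theta^*_\ell\ne0\},\qquad\mathcal C_n=\{\ell:\hat\theta_\ell\ne0\}.$$

Let $A_1$ consist of the rows of $A$ with index in $\mathcal C$, and $A_0$ of the other rows. The *true model* is the subspace $V=\{\beta:A_0\beta=0\}$. It contains $\beta^*$, and $\hat\beta\in V$ means that $\mathcal C_n\subseteq\mathcal C$.

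Let the columns of $B$ be a fixed basis of $V$, and put $Z^*=ZB$. For penalties as in Subsection 2.1, one can take the indicator vectors of the groups of coefficients that are tied together, and not forced to zero, in $V$. Then $Z^*$ is the collapsed design matrix of Gertheiss and Tutz (2012). The least squares fit of the true model, or *oracle estimate*, is

$$\bar\beta=B(Z^{*T}Z^*)^{-1}Z^{*T}y.\tag{2.3}$$

We assume the following.

**(R1)** $Z$ has full column rank with probability tending to one, $Z^TZ=O_p(n)$, and $\hat\beta^{(LS)}-\beta^*=O_p(n^{-1/2})$.

**(R2)** $n^{-1}Z^{*T}Z^*\to_pG$ for a positive definite matrix $G$, and $n^{-1/2}Z^{*T}\epsilon\to_dN(0,\sigma^2G)$.

These conditions add nothing to those of the original theorem. Its statement requires that the class sizes satisfy $n_r/n\to c_r\in(0,1)$, and leaves the regularity of covariates and errors implicit. Some such regularity is indispensable: with two identical covariates, even the weights are undefined. The original proof invokes (R2) and the $\sqrt n$-consistency of $\hat\beta^{(LS)}$ explicitly, and uses the boundedness of $Z^TZ/n$ when it applies Slutsky's theorem.

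For example, let the errors be i.i.d., let $(x_i,u_i)$ be a fixed sequence with $n_r/n\to c_r\in(0,1)$, and let the average of $(1,x_i^T)^T(1,x_i^T)$ on each level have a positive definite limit. Then $Z^TZ/n$ has a positive definite limit, and the largest row norm of $Z$ is $o(\sqrt n)$. Both conditions follow from the Lindeberg–Feller theorem.

## 3. Large Sample Properties

We first relate the penalized estimate to the oracle estimate. No upper bound on $\lambda_n$ is needed for this.

**Proposition 1.** *Assume* (R1), (R2), *and $\lambda_n\to\infty$. Then the minimizer $\hat\beta$ of* (2.1) *with penalty* (2.2) *satisfies*

$$P(\hat\beta\in V)\to1\qquad\text{and}\qquad\hat\beta-\bar\beta=O_p(\lambda_n/n).$$

The proof, found in the Appendix, rests on the matrix

$$H=B(Z^{*T}Z^*)^{-1}Z^{*T}Z.\tag{3.1}$$

The vector $H\beta$ is obtained by regressing the fitted values $Z\beta$ on the true model. Replacing $\beta$ by $H\beta$ removes all penalty terms outside $\mathcal C$, which saves an amount of order at least $\lambda_n\sqrt n$ per unit of distance moved. The residual sum of squares and the remaining penalty terms increase by at most order $\sqrt n+\lambda_n$ per unit of distance. Since $\lambda_n\to\infty$, the saving prevails.

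The choice of $H$ matters. Simply averaging $\beta$ within the true groups would leave a cross term in the residual sum of squares that depends on $\beta-\beta^*$, and one would need a rate of convergence first. With $H$, this term is exactly zero.

The oracle property is an immediate consequence.

**Proposition 2.** *Assume* (R1), (R2), *$\lambda_n\to\infty$, and $\lambda_n/\sqrt n\to0$. Then the minimizer of* (2.1) *with penalty* (2.2) *satisfies*

(a) $\sqrt n(\hat\theta_{\mathcal C}-\theta^*_{\mathcal C})\to_dN(0,\Sigma)$, *where* $\Sigma=\sigma^2A_1BG^{-1}B^TA_1^T$;

(b) $P(\mathcal C_n=\mathcal C)\to1$.

*Part* (b) *remains true if $\lambda_n/\sqrt n\to0$ is replaced by $\lambda_n/n\to0$.*

With the nominal penalty, (a) and (b) are Proposition 2 of Gertheiss and Tutz (2012). The ordinal version, for which they note the analogy, is covered by the same statement. The matrix $\Sigma$ is the asymptotic covariance of the oracle estimate $A_1\bar\beta$, and may be singular. The wider range of $\lambda_n$ in (b) is known for the ordinary adaptive Lasso (see Amann and Schneider (2018)). It takes no extra work here because (b) is not deduced from (a).

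## 4. Generalizations to Multiple Effect Modifiers

For two factors $u_1$ and $u_2$, Gertheiss and Tutz (2012, Section 6) let the coefficient of $x_j$ on levels $(r,s)$ be $\beta_{j1r}+\beta_{j2s}$, with $\beta_{j21}=0$. They penalize the differences $\beta_{jmr}-\beta_{jms}$ within each factor $m=1,2$, and the sums $\beta_{j1r}+\beta_{j2s}$ for $j\ge1$. No asymptotic result is stated there for this penalty.

Each of these terms is a fixed linear combination of the free parameters. With weights chosen as in (2.2), the penalty is therefore of the form already treated. Propositions 1 and 2 apply as they stand, provided that the design matrix of the additive model and the errors satisfy (R1) and (R2). The same is true for any fixed number of nominal or ordinal factors.

## 5. Summary and Discussion

For a fixed number of parameters and under (R1) and (R2), the oracle property reduces to the two inequalities $Q(\hat\beta)\le Q(H\hat\beta)$ and $Q(\hat\beta)\le Q(\bar\beta)$. The first places the estimate in the true model, and the second places it near the oracle estimate. The only distributional limit needed is the one for least squares in (R2). Linear dependence among the penalized quantities causes no difficulty, since we never have to determine the contribution of a single penalty term.

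The argument uses the orthogonality of least squares residuals, and we make no claim for other loss functions. As in the original theorem, the limits hold for fixed $\beta^*$. They are not claimed to be uniform, so the warnings of Pötscher and Schneider (2009) about inference based on the oracle property still apply.

## Appendix

We take $n$ so large that $\lambda_n$ and all $\phi_\ell(n)$ are positive. We work on the event that $Z$ has full column rank and $w_\ell<\infty$ for all $\ell\in\mathcal C$. By (R1), its probability tends to one.

**Proof of Proposition 1.** Write $J=J_1+J_0$, where $J_1$ contains the terms with $\ell\in\mathcal C$ and $J_0$ the others. Then $J_0=0$ on $V$. With $L=\sum_{\ell\in\mathcal C}w_\ell\|a_\ell\|$ and $w=\min_{\ell\notin\mathcal C}w_\ell$,

$$|J_1(\beta)-J_1(\beta')|\le L\|\beta-\beta'\|,\qquad J_0(\beta)\ge w\|A_0\beta\|.\tag{A.1}$$

By (R1), $a_\ell^T\hat\beta^{(LS)}$ has a nonzero limit in probability for $\ell\in\mathcal C$, and is $O_p(n^{-1/2})$ for $\ell\notin\mathcal C$. Moreover, $Z^T\epsilon=Z^TZ(\hat\beta^{(LS)}-\beta^*)$. Hence

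$$L=O_p(1),\qquad 1/w=O_p(n^{-1/2}),\qquad\|Z^T\epsilon\|=O_p(\sqrt n).\tag{A.2}$$

*First comparison.* If $V$ is the whole space, then $\hat\beta\in V$ and this step is not needed. Otherwise take any $\beta\notin V$ and put $d=\beta-H\beta$. From (3.1) we have $H\beta\in V$, $Hv=v$ for $v\in V$, and $Z^{*T}Zd=0$. Also $H=O_p(1)$, by (R1) and (R2).

Let $A_0^+$ be the Moore–Penrose inverse of $A_0$. The vector $\beta-A_0^+A_0\beta$ lies in $V$, where $I-H$ vanishes. So $d=(I-H)A_0^+A_0\beta$, and

$$\|d\|\le K\|A_0\beta\|,\qquad K=\|(I-H)A_0^+\|=O_p(1).\tag{A.3}$$

Next, $y-ZH\beta=\epsilon+Z(\beta^*-H\beta)$. The last term is orthogonal to $Zd$ because $\beta^*-H\beta\in V$. Therefore

$$\|y-Z\beta\|^2-\|y-ZH\beta\|^2=\|Zd\|^2-2\epsilon^TZd\ \ge\ -2\|Z^T\epsilon\|\,\|d\|.$$

Adding the penalty, and using (A.1) and (A.3), we get

$$Q(\beta)-Q(H\beta)\ \ge\ \Big\{\lambda_nw-K\big(2\|Z^T\epsilon\|+\lambda_nL\big)\Big\}\|A_0\beta\|.\tag{A.4}$$

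The expression in braces does not depend on $\beta$. It is positive with probability tending to one since, by (A.2) and (A.3),

$$\frac{K(2\|Z^T\epsilon\|+\lambda_nL)}{\lambda_nw}=O_p\Big(\frac1{\lambda_n}+\frac1{\sqrt n}\Big)=o_p(1).$$

When it is positive, $Q(\beta)>Q(H\beta)$ for every $\beta\notin V$, so the minimizer lies in $V$. Thus $P(\hat\beta\in V)\to1$.

*Second comparison.* Suppose that $\hat\beta\in V$, and put $h=\hat\beta-\bar\beta\in V$. (If $V=\{0\}$, we read $H=0$ and $\bar\beta=0$, and there is nothing left to prove.) Let $\rho$ be the smallest eigenvalue of $Z^{*T}Z^*$ divided by $\|B\|^2$. Then $\|Zh\|^2\ge\rho\|h\|^2$, and $1/\rho=O_p(1/n)$ by (R2). The residual $y-Z\bar\beta$ is orthogonal to $Zh$, and $J_0$ vanishes at $\hat\beta$ and at $\bar\beta$. By (A.1),

$$0\ \ge\ Q(\hat\beta)-Q(\bar\beta)=\|Zh\|^2+\lambda_n\{J_1(\hat\beta)-J_1(\bar\beta)\}\ \ge\ \rho\|h\|^2-\lambda_nL\|h\|.$$

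Hence, with probability tending to one, $\|h\|\le\lambda_nL/\rho$, and this bound is $O_p(\lambda_n/n)$. $\square$

**Proof of Proposition 2.** Since $\beta^*\in V$, (2.3) and (R2) give

$$\sqrt n(\bar\beta-\beta^*)=B\Big(\frac{Z^{*T}Z^*}{n}\Big)^{-1}\frac{Z^{*T}\epsilon}{\sqrt n}\ \to_d\ N(0,\sigma^2BG^{-1}B^T).$$

If $\lambda_n/\sqrt n\to0$, then $\sqrt n(\hat\beta-\bar\beta)\to_p0$ by Proposition 1. So $\sqrt n(\hat\beta-\beta^*)$ has the same limit, and multiplying by $A_1$ gives (a).

For (b), assume only that $\lambda_n\to\infty$ and $\lambda_n/n\to0$. Proposition 1 and the last display give $\hat\beta\to_p\beta^*$, so $P(\mathcal C\subseteq\mathcal C_n)\to1$. Proposition 1 also gives $P(\mathcal C_n\subseteq\mathcal C)=P(\hat\beta\in V)\to1$. $\square$

## References

Amann, N. and Schneider, U. (2018). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

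Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* **65**, 169-177.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Gertheiss, J. and Tutz, G. (2010). Sparse modeling of categorial explanatory variables. *Ann. Appl. Statist.* **4**, 2150-2180.

Gertheiss, J. and Tutz, G. (2012). Regularization and model selection with categorial effect modifiers. *Statist. Sinica* **22**, 957-982.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

Hejný, I., Wallin, J., Bogdan, M. and Kos, M. (2024). Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.

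Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Statist.* **9**, 608-642.

Oelker, M.-R., Gertheiss, J. and Tutz, G. (2014). Regularization and model selection with categorical predictors and effect modifiers in generalized linear models. *Statist. Modelling* **14**, 157-177.

Pötscher, B. M. and Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *J. Statist. Plann. Inference* **139**, 2775-2790.

She, Y. (2010). Sparse regression with exact clustering. *Electron. J. Statist.* **4**, 1055-1096.

Viallon, V., Lambert-Lacroix, S., Hoefling, H. and Picard, F. (2016). On the robustness of the generalized fused lasso to prior specifications. *Statist. Comput.* **26**, 285-301.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
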